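# Gap-Adaptive Softmax Policy Gradient for Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-policy stochastic softmax policy gradient (PG) for finite Markov decision processes (MDPs). We ask whether one method, configured without knowing the rewards or transitions, can have both the best "slow" worst-case rate and the "fast" gap-dependent rate. We first prove that non-increasing scalar step-sizes cannot, even with regularization: time-uniform rates of $t^{-\beta}$ in the worst case and $t^{-\alpha}$ on one easy bandit force $\alpha+\beta\le 1$. We then show that a standard coordinate-wise step-size removes this trade-off. Under REINFORCE with AdamW and logits capped at zero, with high probability every iterate $t$ puts mass $\tilde O(1/(t\Delta^2))$ on a state-action pair with gap $\Delta$. The same run therefore converges at the rates $\tilde O(t^{-1/2})$ and $\tilde O(t^{-1}\sum 1/\Delta)$. The constants are polynomial for discounted MDPs with exploring starts. For finite-horizon MDPs, both rates hold with no exploration assumption, with constants exponential in the horizon. No assumption is made about the iterates.

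**Keywords:** Policy Gradient, Adaptive Step-sizes, Gap-dependent Rates

## 1. Introduction

Softmax PG converges to an optimal policy when gradients are exact [1, 17]. With sampled gradients, the known guarantees are of two kinds. Fast rates of order $1/t$, or logarithmic regret, hold for bandits when the step-size is tuned to the reward gap [2, 11, 18]. Slow rates avoid this tuning. For example, a log-barrier gives $\tilde O(T^{5/6})$ regret [20], and entropy regularization gives $\tilde O(\epsilon^{-2})$ sample complexity with exponential constants [5]. Labbi et al. [10] obtain polynomial last-iterate bounds by replacing the softmax.

Lu et al. [16] asked for a single oracle-free method with both kinds of guarantee. They proposed exponentially decreasing step-sizes to interpolate between $T^{-1/3}$ and $1/T$. Their bounds assume that the probability of the optimal action stays bounded below along the run, and they depend on this unknown lower bound. That dependence can hide exponentially slow convergence [13]. We settle the question for guarantees that hold at every iteration, and make the following contributions.

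**Contribution 1:** In Section 3, we prove that a non-increasing scalar step-size cannot give the fast rate together with any polynomial worst-case rate. Weight decay, entropy and log-barrier regularization do not help.

**Contribution 2:** In Section 4, we analyze REINFORCE with AdamW [8, 15], using one trajectory per update. For discounted MDPs with exploring starts, it has the $\tilde O(t^{-1/2})$ and $\tilde O(1/t)$ rates simultaneously, with polynomial constants. Comparable regret bounds are known for specially designed methods based on importance weights and exploration bonuses [4, 21]. To our knowledge, they were not known for softmax REINFORCE under any optimizer, even for bandits.

**Contribution 3:** In Section 5, we remove the exploring-starts assumption for finite-horizon MDPs. Both rates hold from any initial distribution, uniformly over all rewards and transitions, and without an exploration bonus.

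## 2. Problem Formulation and Background

We consider an MDP $(\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma)$ with $S$ states and $K\ge2$ actions. Rewards lie in $[0,1]$ and may be random, with mean $r(s,a)$. Let $H:=\lceil 1/(1-\gamma)\rceil$. The policy is $\pi_\theta(a|s)\propto\exp\theta(s,a)$.

We multiply returns by $1-\gamma$, so the value functions $V_\theta,Q_\theta$ and their optimal counterparts $V^*,Q^*$ lie in $[0,1]$. The *advantage* is $A_\theta:=Q_\theta-V_\theta$, and the *gaps* are $\Delta(s,a):=V^*(s)-Q^*(s,a)$. Ties between actions are allowed. Let $d_\theta$ be the normalized discounted state visitation distribution from $\rho$, and let $\mu_\theta(s,a):=d_\theta(s)\pi_\theta(a|s)$. The objective is $f(\theta):=\mathbb E_{s\sim\rho}V_\theta(s)$. By Lemma 6,

$$f^*-f(\theta)=\frac1{1-\gamma}\sum_{s,a}\mu_\theta(s,a)\Delta(s,a).\tag{1}$$

At iteration $t$, we run $\pi_{\theta_t}$ from $\rho$ and stop with probability $1-\gamma$ at each step. This gives $(s_t,a_t)\sim\mu_{\theta_t}$. We restart the stopping rule at this pair, continue the trajectory, and record the reward $R_t$ of the step at which it stops. Then $\mathbb E[R_t|s_t,a_t]=Q_{\theta_t}(s_t,a_t)$. We use the REINFORCE estimator with the constant baseline $-1$:

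$$g_t(s,a):=(1+R_t)\,\mathbb 1\{s_t=s\}\big(\mathbb 1\{a_t=a\}-\pi_{\theta_t}(a|s)\big).$$

Its conditional mean is $(1-\gamma)\nabla f(\theta_t)$. The bandit setting is $S=1$, $\gamma=0$.

## 3. Stochastic Policy Gradient

We first consider the update studied in [2, 11, 16, 18].

**Update 1** *(Stochastic Softmax PG, Scalar Step-size)* $\ \theta_{t+1}=\theta_t+\eta_tg_t$.

In this section, the factor $1+R_t$ may be replaced by $b+R_t$ for any fixed $b\in[0,1]$. The choice $b=0$ gives the estimator of [16].

Consider the two-armed Bernoulli bandit with means $(1+\Delta)/2$ and $(1-\Delta)/2$, where $0<\Delta\le1/2$. Write $z_t:=\theta_t(1)-\theta_t(2)$, $\xi_t:=g_t(1)-g_t(2)$ and $[x]_\pm:=\max\{\pm x,0\}$. We call an algorithm a *scalar-step method* if $z_1=0$ and

$$[z_{t+1}]_+\le\big[[z_t]_++\eta_t\xi_t\big]_+\tag{2}$$

for a deterministic sequence $\eta_1\ge\eta_2\ge\dots\ge0$ that does not depend on $\Delta$. Update 1 satisfies (2). It still does so if we add any operation that moves $z$ towards $0$ without crossing it. Examples are weight decay, capping the logits, and exact entropy or log-barrier steps that do not overshoot. The following theorem is proved in Appendix B.

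**Theorem 1** *Let $\alpha,\beta\in(0,1]$ with $\alpha+\beta>1$. There is $\delta_0\in(0,1/2)$ such that no scalar-step method and constant $c$ satisfy both of the following.*

1. *For $\Delta=1/2$, with probability at least $1-\delta_0$, $f^*-f(\theta_t)\le ct^{-\alpha}$ for all $t$.*
2. *For every $\Delta$, with probability at least $1-\delta_0$, $f^*-f(\theta_t)\le ct^{-\beta}$ for all $t$.*

The fast rate requires large steps, because the gradient of a rarely played action is small. When two actions are nearly tied, the same steps make their logits perform a random walk. Theorem 1 does not contradict [16], whose bounds are for a fixed horizon and involve the trajectory-dependent constant.

## 4. Stochastic Policy Gradient With AdamW

Theorem 1 suggests giving rare and frequent actions different step-sizes. Adam does this automatically. Vaswani et al. [19] analyze it for a class of objectives that includes softmax PG, but with exact gradients. We consider the following coordinate-wise update.

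**Update 2** *(Stochastic Softmax PG, AdamW)*

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$\theta_{t+1}=\min\Big\{0,\ (1-\eta\lambda)\theta_t+\eta\,\frac{m_t}{\sqrt{v_t}+\lambda}\Big\}.$$

This is AdamW without bias correction, where $\lambda$ is both the weight decay and the stabilizing constant. Any $\beta_1\in[0,0.9]$ is allowed. The cap at zero does not restrict the policy class, since the softmax is invariant to shifts.

Algorithm 1 runs Update 2 in stages and halves $\lambda$ after each one. We borrow this multi-stage structure from the entropy schedule of [16]. The parameters are listed in Table 1. They depend only on $S$, $K$, $\gamma$, $\rho_{\min}:=\min_s\rho(s)$ and a confidence level $\delta$. They amount to $\eta,\lambda=\tilde\Theta(t^{-1/2})$ and $1-\beta_2=\tilde\Theta(1/t)$. We prove the following theorem in Appendix C.

**Theorem 2** *Let $\rho_{\min}>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\ge1$ and all $(s,a)$,*

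$$\pi_{\theta_t}(a|s)\,\Delta(s,a)^2\le\frac{M_t}{t},\qquad M_t=\mathrm{poly}(K,H,1/\rho_{\min})\cdot\log^6(et/\delta).$$

*Consequently, for all $t\ge1$,*

$$f^*-f(\theta_t)\le H\min\Bigg\{\sqrt{\frac{SKM_t}{t}},\ \ \frac{M_t}{t}\sum_{(s,a):\,\Delta(s,a)>0}\frac1{\Delta(s,a)}\Bigg\}.\tag{3}$$

Summing (3) over $t\le T$ gives regret $\tilde O(\min\{\sqrt T,\sum1/\Delta\})$. Taking $\delta=1/T$ gives the same bound in expectation. Up to logarithms, this dependence on $T$ and the gaps cannot be improved even for bandits [12, Chapters 15–16]. The bound is also a uniform last-iterate guarantee in the sense of [14].

The following heuristic explains the result. For a rare action, $v\approx\mu_\theta(s,a)$, so its logit has drift about $\eta(\sqrt{\mu_\theta}A_\theta-\lambda\theta)$. The drift vanishes when $\mu_\theta\Delta^2\approx\lambda^2\theta^2=\tilde O(1/t)$. Thus the square root in Adam produces the sampling profile of Tsallis-INF [21]. Weight decay and the cap play a different role. Once a suppressed action becomes advantageous, they restore its probability to order $1/K$ without waiting for it to be sampled.

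## 5. Stochastic Policy Gradient Without Exploring Starts

The condition $\rho_{\min}>0$ is standard in PG analyses [1, 10, 17]. Without it, an optimal action can look bad because the states that follow it are untrained, and suppressing it keeps them untrained. We show that Update 2 escapes this situation.

An MDP is *layered* if $\mathcal S$ is partitioned into non-empty sets $\mathcal S_1,\dots,\mathcal S_N$ such that $\mathcal S_N$ is a single absorbing state with zero reward, and every transition from another layer leads to a later layer. Undiscounted finite-horizon problems are included: take $\gamma=1-1/N$ and multiply the rewards in layer $l$ by $\gamma^{N-l}$.

We give each layer its own $\eta$ and $\lambda$, so that later layers learn faster and more accurately. This combines time-scale separation [3] with the backward ordering of dynamic PG [9], although here all layers are trained concurrently from on-policy data. We prove the following theorem in Appendix D.

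**Theorem 3** *Consider any layered MDP, any initial distribution $\rho$ and any $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 with the layered parameters of Table 1 satisfies, for all $t\ge1$ and all $(s,a)$,*

$$\mu_{\theta_t}(s,a)\,\Delta(s,a)^2\le\frac{M_t}{t},\qquad M_t=(SK\log(et))^{O(N)}\log(e/\delta).$$

*Consequently, (3) holds with this $M_t$. On the same event, every optimal action has probability at least $1/(e^2K)$ at every state and iteration.*

The last statement is an explicit form of the lower bound that [16] assumes for its algorithm.

An exponential dependence on $N$ is unavoidable for Update 2. Consider a combination lock with $N-1$ uniformly random code actions and a reward only at the end. Until a reward is observed, the run coincides with a run on the reward-free lock. There, the logits at the first $l$ states are independent of the $l$-th code action, given the earlier ones. Hence a reward is observed within $T$ iterations with probability at most $TK^{-(N-1)}$.

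## 6. Discussion

Softmax PG can attain the slow and fast rates together without knowing the gaps. Non-increasing scalar step-sizes limit the sum of the two exponents to $1$, whereas AdamW reaches $3/2$ up to logarithms.

Our constants and polynomial degrees are large, so the schedule in Table 1 is not a practical recommendation. We have not run experiments. Our proofs use the cap, and we do not know whether polynomial constants are possible without it. Extending Theorem 3 to MDPs with cycles, or to one set of parameters for all layers, remains open.

# Supplementary Material

**Organization of the Appendix.** Appendix A gives notation and parameters. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E states the algorithm, and Appendix F states two standard lemmas.

## Appendix A. Definitions

When the state $s$ and the logits $\theta$ are fixed, we write $d=d_\theta(s)$, $\pi_a=\pi_\theta(a|s)$, $q_a=q(s,a)$, and so on. Primes refer to $\theta'$. We write $\mathbb E_t$ for expectation given the history before sample $t$. Define

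$$w(s,a):=d\,\pi_a(1-\pi_a)=\sum_{b\ne a}d\pi_a\pi_b,\qquad \|q\|_s^2:=\sum_a d\,\pi_a\,q_a^2 .$$

Since $1+R\in[1,2]$, a gradient sampled at $\theta$ satisfies

$$|g|\le2,\qquad \mathbb E\,g(s,a)=\sum_b d\pi_a\pi_b(Q_a-Q_b),\qquad w\le\mathbb E\,g^2\le4w.\tag{4}$$

We have $\sum_b\pi_a\pi_b(q_a-q_b)^2\le\mathrm{Var}_\pi(q)$. Hence Cauchy–Schwarz gives, for every $q$ and every constant $c$,

$$\sum_b d\pi_a\pi_b|q_a-q_b|\le\sqrt{w(s,a)}\,\|q-c\|_s.\tag{5}$$

Stage $i=0,1,\dots$ consists of $B$ *blocks* of $n$ updates each. We suppress the index $i$.

| | Exploring starts (Theorem 2) | Layered, $s\in\mathcal S_l$ (Theorem 3) |
|---|---|---|
| auxiliary | $\chi=\lceil\sqrt{H/\rho_{\min}}\rceil$, $\ L=600HK\chi$, $\ \ell=8K+40+i+\lceil12\log\chi\rceil$ | $\kappa=200NSKX$ |
| $C$ | $34H\ell L$ | $12000K^2+i$ |
| $Y$ | $800K\chi C$ | $800KC$ |
| $X$ | $2KY$ | $2KY$ |
| $1/\varepsilon$ | $1000H\chi^2X$ | $1000NX$ |
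| $\lambda(s)$ | $2^{-i}$ | $2^{-i}\kappa^{N-l}$ |
| $h(s)$ | $\varepsilon/(20X)$ | $\kappa^{l-N}\varepsilon/(20X)$ |
| $B$ | $6H\ell/h$ | $8K/\min_sh(s)$ |

*Table 1: Parameters of stage $i$.*

In both settings,

$$\iota=\big\lceil2\log(10^7SKB\,8^{i+1}/\delta)\big\rceil,\qquad n=10^7\,4^i\iota,\qquad\beta_2=1-\frac6n,\qquad\eta(s)=\frac{h(s)}{n\lambda(s)}.\tag{6}$$

The quantities $C,X,Y,B,\iota$ are non-decreasing in $i$, and $\lambda(s)$ at most halves between stages. Moreover, $C\ge i+2$, $\lambda(s)\ge2^{-i}$, $n\lambda(s)^2\ge10^7\iota$ and $h(s)\le1/(400X^2)$.

We call the optimizer state *regular* for a stage if, in every coordinate,

$$-7X\le\theta\le0,\qquad w/16-\lambda^2\le v\le32w+\lambda^2.$$

The initial state $\theta=m=v=0$ is regular for stage $0$.

## Appendix B. Stochastic Policy Gradient Proofs

### B.1. Proof of Theorem 1

**Proof** Suppose that both properties hold. Replacing $\alpha$ by $\max\{\alpha,\beta\}$, we may assume $\alpha>1/2$. Fix $(1-\alpha)/\beta<\nu<\nu'<1$, and set

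$$p_0:=\frac{1-e^{-\nu/\nu'}}{1-e^{-1}}<1,\qquad\delta_0:=\frac{1-p_0}2.$$

Let $y_t:=[z_t]_+$, $\bar z:=4\eta_1$ and $w_t:=1/(2+2\cosh z_t)$. The suboptimality is $\Delta/(1+e^{z_t})$. For each arm, the second moment of $b+R_t$ lies in $[1/4,4]$. Therefore

$$|\xi_t|\le4,\qquad\mathbb E_t\xi_t=2\Delta w_t,\qquad w_t\le\mathbb E_t\xi_t^2\le16w_t.$$

**Step 1: the fast rate forces large steps.** By (2), $\cosh y_{t+1}\le\cosh(y_t+\eta_t\xi_t)$. Using Taylor's theorem and $w_t\cosh y_t\le1/2$,

$$\mathbb E\cosh y_t\le1+\sum_{j<t}\big(\Delta\eta_j+4e^{\bar z}\eta_j^2\big).\tag{7}$$

Since $1+e^{z_t}\le3\cosh y_t$, property 1 gives $\mathbb E\cosh y_t\ge t^\alpha/(12c)$ when $\Delta=1/2$. Hence

$$\bar\alpha:=\limsup_{t\to\infty}\frac{\log(t\eta_t)}{\log t}\in[\alpha,1].$$

**Step 2: a hard instance.** Let $T\to\infty$ along a sequence with $\eta_T=T^{\bar\alpha-1+o(1)}$. Set

$$\Delta:=\eta_T/\log^2T,\qquad t_0:=\lceil T^\nu\rceil,\qquad\Lambda:=\nu'(2\bar\alpha-1)\log T.$$

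Since $\nu\beta>1-\bar\alpha$, we have $ct_0^{-\beta}<\Delta/(1+e^{\bar z})$ for large $T$. Property 2 then implies

$$\Pr[z_t>\bar z\text{ for all }t\ge t_0]\ge1-\delta_0.\tag{8}$$

Since $\Delta\le\eta_j$ for $j\le T$, (7) gives $\mathbb E\cosh y_{t_0}\le T^{\nu(2\bar\alpha-1)+o(1)}$. By Jensen's inequality, $\mathbb Ey_{t_0}\le(\nu/\nu'+o(1))\Lambda$.

**Step 3: the logit difference returns to $\bar z$.** Let $\phi(y):=1-e^{-y/\Lambda}$, and let $\tau$ be the first $t\ge t_0$ with $z_t\notin(\bar z,\Lambda)$. For $t_0\le t<\min\{\tau,T\}$, (2) gives $y_{t+1}\le y_t+\eta_t\xi_t\in[0,2\Lambda]$. Thus, for large $T$,

$$\mathbb E_t\phi(y_{t+1})-\phi(y_t)\le\frac{2\Delta\eta_tw_t}{\Lambda}-\frac{\eta_t^2w_t}{2e^2\Lambda^2}\le-\frac{\eta_t^2w_t}{20\Lambda^2}\le-\frac{\eta_T^2e^{-\Lambda}}{80\Lambda^2}.$$

We have $0\le\phi(y_t)\le1$ and $(T-t_0)\eta_T^2e^{-\Lambda}=T^{(1-\nu')(2\bar\alpha-1)+o(1)}$. Summing over $t$ therefore gives $\Pr[\tau\ge T]\to0$. By optional stopping and the concavity of $\phi$,

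$$\Pr[\tau<T,\ z_\tau\ge\Lambda]\le\phi(\mathbb Ey_{t_0})/\phi(\Lambda)\le p_0+o(1).$$

So the probability in (8) is at most $p_0+o(1)<1-\delta_0$, a contradiction. ■

## Appendix C. Stochastic Policy Gradient With AdamW Proofs

### C.1. One Block of AdamW

The first lemma replaces $n$ noisy updates by one step with a bounded disturbance.

**Lemma 4** *Suppose that a block starts from a regular state with logits $\theta$. Suppose that $q\in[0,1]^{\mathcal S\times\mathcal A}$ satisfies the following for all $s,a,b$ and all $\theta'$ with $\|\theta'-\theta\|_\infty\le\varepsilon$:*

- *(H1) $\ |d'\pi'_a\pi'_b-d\pi_a\pi_b|\le d\pi_a\pi_b/(100X)$;*
- *(H2) $\ \|q-V^*(s)\|_s\le X\lambda(s)$;*
- *(H3) $\ \|Q_{\theta'}-q\|_s\le\lambda(s)/100$.*

*At each state, define*

$$\bar A_a:=q_a-\sum_b\pi_bq_b,\qquad\sigma_a:=\sqrt{w_a}+\lambda,\qquad x_a:=\frac{d\pi_a\bar A_a}{\lambda\sigma_a}.$$

*With conditional probability at least $1-4SKne^{-\iota}$, the block **succeeds** in the following sense. Throughout the block, each logit stays within $14Xh(s)\le\varepsilon$ of its initial value. The final state is regular for both the current and the next stage. The final logits are*

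$$\theta^+=\theta+h(y-\theta),\qquad\text{where}\quad-1-6[x]_-\le y\le1+6[x]_+-[x]_-/6.\tag{9}$$

**Proof** By (5) and (H2), $|x|\le X$. By (4), (5) and (H1)–(H3), a gradient sampled anywhere in the $\varepsilon$-ball around $\theta$ satisfies

$$|\mathbb Eg-\lambda\sigma x|\le\sqrt w\Big(\frac{X\lambda}{100X}+\frac{1.01\lambda}{100}\Big)\le\frac{\lambda\sigma}{30},\qquad\frac w2\le\mathbb Eg^2\le8w.\tag{10}$$

Number the updates of the block $t=1,\dots,n$. We analyze a modified run that samples $g_t$ at $\theta$ whenever $\theta_t$ is outside the ball, so that (10) always holds. On the event constructed below, no iterate leaves the ball, and the modified run equals the true run. Fix a coordinate and let $D_t:=\sqrt{v_t}+\lambda$.

**Step 1: the denominator.** For each $j\le n$,

$$v_j=\beta_2^jv_0+\sum_{t\le j}(1-\beta_2)\beta_2^{j-t}\,\mathbb E_tg_t^2+E_j.$$

Here $E_j$ is a sum of martingale differences bounded by $24/n$, with total conditional variance at most $192w/n$. By Lemma 7 and $n\lambda^2\ge10^7\iota$, we have $|E_j|\le(w+\lambda^2)/100$ except with probability $2e^{-\iota}$. Regularity and (10) then give

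$$w/20-1.01\lambda^2\le v_j\le33w+1.01\lambda^2,\qquad\text{so}\quad\sigma/6\le D_j\le6\sigma\quad(0\le j\le n).$$

Since $\beta_2^n\le1/400$, they also give

$$0.48w-\lambda^2/4\le v_n\le9w+\lambda^2/4.\tag{11}$$

**Step 2: momentum.** Since $D_t\ge\beta_2D_{t-1}$, the sequence $1/D_t\in(0,1/\lambda]$ increases by at most $6/(n\lambda)$ per update. Its total variation over the block is therefore at most $13/\lambda$. We have $|m_t|,|g_t|\le2$ and $m_t=g_t-\frac{\beta_1}{1-\beta_1}(m_t-m_{t-1})$. Summation by parts gives

$$\Big|\sum_{t\le j}\frac{m_t}{D_t}-\sum_{t\le j}\frac{g_t}{D_{t-1}}\Big|\le\frac{26}\lambda+\frac{\beta_1}{1-\beta_1}\cdot\frac{30}\lambda\le\frac{300}\lambda\le\frac{n\lambda}{100}.$$

**Step 3: noise.** The martingale differences $(g_t-\mathbb E_tg_t)/\max\{D_{t-1},\sigma/6\}$ are bounded by $24/\lambda$ and have conditional variance at most $288$. By Lemma 7, each partial sum has absolute value at most $n\lambda/100$, except with probability $2e^{-\iota}$.

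Take a union bound over Steps 1 and 3, all $j$ and all coordinates. With $c_t:=\sigma/D_{t-1}\in[1/6,6]$, (10) yields

$$\Big|\sum_{t\le j}\frac{m_t}{D_t}-\lambda x\sum_{t\le j}c_t\Big|\le0.22\,n\lambda\qquad(j\le n).$$

**Step 4: weight decay and the cap.** Let $\zeta_t:=\eta m_t/D_t-\eta\lambda\theta_t$, and recall that $\eta\lambda=h/n$. Suppose inductively that $\theta_1,\dots,\theta_j$ lie in the ball. Then, for $k\le j$,

$$\Big|\sum_{t\le k}\zeta_t-\frac hn\sum_{t\le k}(c_tx-\theta)\Big|\le(0.22+\varepsilon)h\le\frac h2.$$

Unrolling $\theta_{t+1}=\min\{0,\theta_t+\zeta_t\}$ gives

$$\theta_{j+1}=\min\Big\{\theta+\sum_{t\le j}\zeta_t,\ \min_{1\le k\le j}\sum_{k<t\le j}\zeta_t\Big\}.$$

Since $\theta\le0$, each sum in the inner minimum is at least $-h(1+6[x]_-)$. Therefore

$$-h(1+6[x]_-)\le\theta_{j+1}-\Big(1-\frac{hj}n\Big)\theta\le h+\frac{hj}n\Big(6[x]_+-\frac{[x]_-}6\Big).$$

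In particular, $|\theta_{j+1}-\theta|\le14Xh\le\varepsilon$, which completes the induction. The case $j=n$ is (9).

Finally, $y\ge-7X$ gives $\theta^+\ge-7X$. By (H1), $w$ changes by at most a factor of $2$. Hence (11) gives regularity, even if $\lambda$ is halved. ■

Since $\iota e^{-\iota}\le e^{-\iota/2}$, (6) gives $B\cdot4SKne^{-\iota}\le\delta2^{-i-1}$. In both theorems, we will show that the hypotheses of Lemma 4 hold whenever all earlier blocks have succeeded. It follows that **all blocks succeed with probability at least $1-\delta$.**

### C.2. Progress at One State

**Lemma 5** *Consider a successful block and a state with $d>0$. Let $\hat\lambda:=\lambda/\sqrt d$ and $\Phi:=\sum_a\pi_a[\bar A_a]_+=\sum_a\pi_a[\bar A_a]_-$.*

*(a) We have $\sum_a\pi_a^+\bar A_a\ge h\Phi-600hK\hat\lambda$.*

*(b) If $\max_b\bar A_b\le C\hat\lambda$ and $\sqrt{\pi_a}\,\bar A_a\le-100KC\hat\lambda$, then $\pi_a^+\le e^{-2h}\pi_a$.*

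**Proof** Let $u:=y-\theta$, so that $|u|\le14X$. Then $\pi_a^+=\pi_ae^{hu_a}/Z$, where $Z=\sum_b\pi_be^{hu_b}\in[1/2,2]$. Note that $u_a$ differs from $y_a+\log(1/\pi_a)$ by a constant independent of $a$.

(a) Using $\sum_a\pi_a\bar A_a=0$, the bound $|e^z-1-z|\le z^2$ for $|z|\le1$, and $2(14hX)^2\le h$,

$$\sum_a\pi_a\bar A_ae^{hu_a}\ge h\sum_a\pi_a\bar A_a\big(y_a+\log(1/\pi_a)\big)-h\Phi.$$

By (9), $y_a\ge-1$ if $\bar A_a\ge0$, and $y_a\le1-|x_a|/6$ if $\bar A_a<0$. With $k_a:=5+\log(1/\pi_a)$, this gives

$$\sum_a\pi_a\bar A_ae^{hu_a}\ge2h\Phi+h\sum_{a:\,\bar A_a<0}\pi_a|\bar A_a|\big(|x_a|/6-k_a\big).$$

We bound each summand using $k_a\sqrt{\pi_a}\le5$ and $k_a^2\sqrt{\pi_a}\le25$.

- If $\sqrt{\pi_a}<\hat\lambda$, the summand is at least $-\pi_ak_a\ge-5\hat\lambda$.
- Otherwise $\sigma_a\le2\sqrt{d\pi_a}$, and so

$$|x_a|\ge\sqrt{\pi_a}\,|\bar A_a|/(2\hat\lambda).\tag{12}$$

  The summand is negative only if $|x_a|<6k_a$. In that case it is at least $-12k_a^2\sqrt{\pi_a}\hat\lambda\ge-300\hat\lambda$.

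Hence $\sum_a\pi_a\bar A_ae^{hu_a}\ge2h\Phi-300hK\hat\lambda$. Dividing by $Z$ proves (a).

(b) Since $|\bar A_a|\le1$, we have $\sqrt{\pi_a}\ge\hat\lambda\ge2^{-i}$. Thus $\log(1/\pi_a)\le2i$, and (12) gives $x_a\le-50KC$.

For any $b$ with $\bar A_b<0$, we have $\pi_b|\bar A_b|\le\Phi\le(1-\pi_b)C\hat\lambda$. Hence $\pi_b|x_b|\le w_bC\hat\lambda/(\lambda\sigma_b)\le C$, and (9) gives $\sum_b\pi_by_b\ge-1-6KC$. By Jensen's inequality, $\log Z\ge h\sum_b\pi_bu_b$. Therefore

$$\frac1h\log\frac{\pi_a^+}{\pi_a}\le y_a-\sum_b\pi_by_b+\log\frac1{\pi_a}\le2-\frac{50KC}6+6KC+2i\le-2.\qquad■$$

### C.3. Proof of Theorem 2

**Proof** Here $\lambda$ and $h$ do not depend on the state, and $d\ge(1-\gamma)\rho_{\min}\ge\chi^{-2}$. Thus $\lambda\le\hat\lambda\le\chi\lambda$. Let $\omega:=2\ell L\lambda$, so that $C\lambda=17H\omega$.

We prove by induction that, if all earlier blocks have succeeded, each block starts with

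$$\mathcal E:=\|V^*-V_\theta\|_\infty\le C\lambda,\qquad\psi(s,a):=\frac{\pi_a\Delta_a^2}{Y^2\lambda^2}\le1,\tag{13}$$

and each stage starts with $\mathcal E\le16H\omega$. These bounds hold initially because $\lambda=1$.

**Step 1: (13) implies (H1)–(H3) with $q=Q_\theta$.** In the ball, $\pi'_a/\pi_a\in[e^{-2\varepsilon},e^{2\varepsilon}]$. Let $P,P'$ be the state transition matrices of the two policies. The identity $d'-d=\gamma d(P'-P)(I-\gamma P')^{-1}$ gives $\|d'-d\|_1\le3H\varepsilon$. So $d\pi_a\pi_b$ changes by a relative amount of at most $10H\chi^2\varepsilon=1/(100X)$. This is (H1).

For (H2),

$$\|Q_\theta-V^*(s)\|_s\le\|\Delta\|_s+\mathcal E\le(\sqrt KY+C)\lambda\le X\lambda.$$

For (H3), $A_\theta\le\mathcal E$ implies $\sum_a\pi_a|A_a|\le2\mathcal E$. Lemma 6 then gives

$$\|Q_{\theta'}-Q_\theta\|_\infty\le H\max_s\Big|\sum_a(\pi'_a-\pi_a)A_a\Big|\le6H\varepsilon\mathcal E\le\lambda/100.$$

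**Step 2: the value error.** By Lemma 5(a) and Lemma 6, a successful block satisfies

$$V^+(s)\ge V(s)+h\Phi(s)-hL\lambda\qquad\text{for every }s.\tag{14}$$

Split the stage into $3H$ windows of $J:=2\ell/h$ blocks. Index the block boundaries of one window by $k=0,\dots,J$. By (14), $V_{k'}\ge V_k-\omega$ for $k'\ge k$. In particular, $\mathcal E_k\le\mathcal E_0+\omega$.

Fix $s$ and an optimal action $a^*$. Throughout the window,

$$Q_k(s,a^*)\ge U:=V^*(s)-\gamma\mathcal E_0-\omega.$$

*Case 1: $A_k(s,a^*)\le0$ for some $k$.* Then $V_J(s)\ge V_k(s)-\omega\ge U-\omega$.

*Case 2: $A_k(s,a^*)>0$ for all $k$.* By (9), $\theta_{k+1}(s,a^*)\ge(1-h)\theta_k(s,a^*)-h$. Hence $\theta_k(s,a^*)\ge-1-7Xe^{-kh}$. Table 1 gives $7X\le e^{20}K^3\chi^6\ell\le e^\ell$, so this logit is at least $-2$ for $k\ge J/2$. Since all logits are at most $0$,

$$\pi_k(a^*|s)\ge1/(e^2K)\ge1/\ell\qquad(k\ge J/2).$$

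For these $k$, (14) gives

$$U-V_{k+1}(s)\le(1-h/\ell)(U-V_k(s))+hL\lambda.$$

Also $U-V_{J/2}(s)\le(1-\gamma)\mathcal E_0$. Iterating $\ell/h$ times gives $U-V_J(s)\le(1-\gamma)\mathcal E_0/2+\omega$.

Combining the two cases over all states,

$$\mathcal E_J\le\Big(1-\frac1{2H}\Big)\mathcal E_0+2\omega.$$

After $j$ windows, therefore, $\mathcal E\le(4+12e^{-j/(2H)})H\omega$. So every window starts with $\mathcal E\le16H\omega$, and every block starts with $\mathcal E\le17H\omega=C\lambda$. Each of these bounds uses only earlier blocks. The stage ends with $\mathcal E\le8H\omega$, which suffices for the next stage because $\omega$ at most halves.

**Step 3: the action probabilities.** We have $\max_bA_b\le\mathcal E\le C\hat\lambda$. Suppose that $\psi(s,a)\ge1/16$. Then $\Delta_a\ge Y\lambda/4\ge2\mathcal E$, so $A_a\le\mathcal E-\Delta_a\le-\Delta_a/2$. Hence

$$\sqrt{\pi_a}A_a\le-Y\lambda/8\le-100KC\hat\lambda,$$

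and Lemma 5(b) gives $\psi^+\le e^{-h}\psi$. If instead $\psi<1/16$, then $\psi^+\le2\psi\le1/8$.

After $k$ blocks of the stage, we thus have $\psi\le\max\{e^{-kh},1/8\}\le1$. Since $Bh\ge2$, the stage ends with $\psi\le1/4$. The next stage therefore starts with $\psi\le1$. This completes the induction.

**Step 4: the rate.** Within a block, probabilities change by at most a factor of $2$. So every iterate $t$ of stage $i$ has $\pi_{\theta_t}\Delta^2\le2Y^24^{-i}$. Stage lengths grow by a factor of at least $4$, which gives $t\le2Bn$ and $i\le\log t$. By (6),

$$\pi_{\theta_t}(a|s)\Delta(s,a)^2\le4\cdot10^7\,Y^2B\iota/t.$$

By Table 1, $Y^2B=\mathrm{poly}(K,H,\chi)\,\ell^5$. Since $S\le1/\rho_{\min}$, this gives the stated $M_t$.

Finally, $\sum\mu\Delta\le(\sum\mu\Delta^2)^{1/2}$, and $\mu\Delta\le M_t/(t\Delta)$ when $\Delta>0$. Substituting these into (1) proves (3). ■

## Appendix D. Stochastic Policy Gradient Without Exploring Starts Proofs

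### D.1. Proof of Theorem 3

**Proof** We apply Lemma 4 with $q=Q^*$, which treats each state as a bandit with fixed rewards. Let $\bar\Delta(s):=\sum_a\pi_a\Delta_a$, so that $\bar A_a=\bar\Delta-\Delta_a$. We prove by induction that, if all earlier blocks have succeeded, each block starts with

$$\varphi(s):=\frac{\sqrt d\,\bar\Delta}{\lambda(s)}\le C,\qquad\psi(s,a):=\frac{d\pi_a\Delta_a^2}{Y^2\lambda(s)^2}\le1,\qquad\theta(s,a^*)\ge-1\tag{15}$$

for all $s$, all $a$ and all optimal actions $a^*$. This holds initially because $\theta=0$ and $\lambda(s)\ge1$. The first two bounds are trivial at unreachable states.

**Step 1: (15) implies (H1)–(H3).** The quantity $d_\theta(s)$ is a sum over paths to $s$. Each term is a non-negative constant times at most one action probability from each earlier layer. So, in the ball, $d\pi_a\pi_b$ changes by a factor between $e^{-2(N+1)\varepsilon}$ and $e^{2(N+1)\varepsilon}$. This gives (H1). For (H2), $\|\Delta\|_s\le\sqrt KY\lambda(s)\le X\lambda(s)$.

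(H3) is trivial at the absorbing state. For any other $s$, Lemma 6 gives

$$(Q^*-Q_{\theta'})(s,a)=\mathbb E_{\pi'}\Big[\sum_{k\ge1}\gamma^k\Delta(s_k,a_k)\,\Big|\,s_0=s,\ a_0=a\Big].$$

At most $N$ terms are non-zero. A trajectory visits $s$ at most once, so the discounted mass that reaches a later pair through $s$ is at most that pair's total mass under $\mu_{\theta'}$. By Cauchy–Schwarz,

$$\sum_a\mu_{\theta'}(s,a)(Q^*-Q_{\theta'})(s,a)^2\le N\sum_{\tilde s\text{ in a later layer}}\ \sum_{\tilde a}\mu_{\theta'}(\tilde s,\tilde a)\Delta(\tilde s,\tilde a)^2.$$

By (H1), $\mu_{\theta'}$ and $\mu_\theta$ are within a factor of $2$. Also $\lambda(\tilde s)\le\lambda(s)/\kappa$. Therefore (15) gives

$$\|Q^*-Q_{\theta'}\|_s\le2\sqrt{NSK}\,Y\lambda(s)/\kappa\le\lambda(s)/100.$$

**Step 2: optimal actions.** Since $\bar A_{a^*}\ge0$, (9) gives $\theta^+(s,a^*)\ge(1-h)\theta(s,a^*)-h\ge-1$. Because of the cap, $\pi_{a^*}\ge1/(eK)$ at every block boundary. Hence $\Phi\ge\bar\Delta/(3K)$.

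**Step 3: visitation changes slowly.** Fix $s$ and let $h=h(s)$. In one block, the logits in earlier layers move by at most $14Xh/\kappa$. By the sum over paths,

$$d^+\le e^{28NXh/\kappa}\,d\le e^{h/(7K)}\,d.\tag{16}$$

**Step 4: the average gap.** By Lemma 5(a) and Step 2,

$$\bar\Delta^+=\bar\Delta-\sum_a\pi_a^+\bar A_a\le\Big(1-\frac h{3K}\Big)\bar\Delta+600hK\hat\lambda.$$

By (16), $\sqrt{d^+/d}\le1+h/(12K)$. Hence

$$\varphi^+\le\Big(1-\frac h{4K}\Big)\varphi+700hK.$$

The fixed point of this recursion is $2800K^2\le C/4$. After $k$ blocks of the stage, $\varphi\le\frac C4\big(1+3e^{-kh/(4K)}\big)\le C$. Since $Bh\ge8K$, the stage ends with $\varphi\le C/2$. The next stage therefore starts with $\varphi\le C$.

**Step 5: the individual gaps.** We have $\max_b\bar A_b=\bar\Delta\le C\hat\lambda$. Suppose that $\psi(s,a)\ge1/16$. Then $\sqrt{\pi_a}\Delta_a\ge200KC\hat\lambda$, so $\Delta_a\ge2\bar\Delta$ and $\sqrt{\pi_a}\bar A_a\le-100KC\hat\lambda$. Lemma 5(b) and (16) give $\psi^+\le e^{-h}\psi$. If instead $\psi<1/16$, then (H1) gives $\psi^+\le1/8$.

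As in Appendix C.3, $\psi\le1$ throughout the stage and $\psi\le1/4$ at its end. This completes the induction.

**Step 6: the rate.** Every iterate $t$ of stage $i$ has $\mu_{\theta_t}\Delta^2\le2Y^2\kappa^{2N}4^{-i}$. Using $t\le2Bn$,

$$\mu_{\theta_t}(s,a)\Delta(s,a)^2\le4\cdot10^7\,Y^2\kappa^{2N}B\iota/t.$$

Since $i\le\log t$ and $N\le S$, this gives the stated $M_t$. Inequality (3) follows from (1) as before. Within a block, $\theta(s,a^*)\ge-1-\varepsilon$, so $\pi_{\theta_t}(a^*|s)\ge1/(e^2K)$. ■

## Appendix E. Algorithms

**Algorithm 1: Multi-Stage Softmax Policy Gradient with AdamW**

1. Initialize $\theta=m=v=0$, and choose $\beta_1\in[0,0.9]$.
2. For stages $i=0,1,2,\dots$:
   - Set $\lambda(\cdot)$, $\eta(\cdot)$, $\beta_2$, $B$ and $n$ by Table 1 and (6).
   - Repeat $Bn$ times: sample one trajectory, form $g_t$, and apply Update 2.

The optimizer state carries over between stages. Blocks are used only in the analysis.

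## Appendix F. Extra Lemmas

**Lemma 6 (Performance difference [7])** *For any policies $\pi,\pi'$ and any state $s$,*

$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_{\pi'}\Big[\sum_{k\ge0}\gamma^kA^\pi(s_k,a_k)\,\Big|\,s_0=s\Big].$$

**Lemma 7 (Freedman's inequality [6])** *Let $Z_1,\dots,Z_j$ be martingale differences with $|Z_t|\le b$, whose conditional variances sum to at most a constant $W$. For every $\iota>0$, with probability at least $1-2e^{-\iota}$,*

$$\Big|\sum_{t\le j}Z_t\Big|\le\sqrt{2W\iota}+\frac{2b\iota}{3}.$$
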